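# A Direct Proof of the White Space Redistribution Recursion for Inter-Layer Heat Flow Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hot spots arise in three-dimensional integrated circuits where high-power blocks lie above one another. Chen, Zhou, and Dick gave a dynamic program that shifts the grid-aligned blocks of one layer along one axis, with their topology fixed, so that the maximum stacked tile power consumption is minimized. Their correctness proof depends on two lemmas about merging partial floorplans. In this paper, we prove the same theorem without merging. We show that the dynamic programming table already contains an optimal floorplan: each block goes to the first column at which its row is at most the target value. The proof consists of two short inequalities and uses no lemmas or outside results. It holds for every acyclic constraint graph and for arbitrary non-negative block costs.**

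## I. Introduction

The peak temperature of a three-dimensional (3D) integrated circuit (IC) depends on how the power sources of different layers line up. White space allows blocks to be moved out of unfavorable alignments. Chen, Zhou, and Dick [1] do this one layer and one axis at a time, using dynamic programming over a fixed constraint graph. Their main theorem states that the recursion solves each such step exactly. This paper concerns the proof of that theorem.

The difficulty is that the subproblems share blocks. Two blocks may have a common predecessor, and their optimal partial floorplans may put it in different columns. The proof in [1] reconciles these floorplans. One lemma merges two of them by a pair of placement rules, keeping the left position of each shared block, and checks overlap and cost. A second lemma extends this to many floorplans. An induction then performs such a merge at each step of the recursion. We know of no other published proof.

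Related problems have been studied in scheduling. Sourd [2] uses dynamic programming to minimize a sum of general completion costs on chains and trees. Möhring et al. [3] review polynomial-time methods, including minimum cuts, for sums of start-time costs on general precedence graphs. These results concern total cost, whereas [1] concerns maximum cost.

The closest ideas come from feasibility problems. Chen, Rinks, and Tang [4] compute earliest times in acyclic networks with restricted start times. Stout [5] describes the standard feasibility construction for $L_\infty$ isotonic regression, which fixes an error bound and gives each vertex its least possible value in topological order. Jeavons and Cooper [6] solve max-closed constraints by enforcing local consistency and then taking the extreme remaining value of each variable. We borrow from this work the idea of fixing a bound and taking extreme positions. To derive the recursion from such a procedure, one would define the procedure, prove that its output is feasible and extreme, and then relate its outputs for all bounds to the table.

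Our contribution is a proof that needs neither merging nor a separate feasibility procedure. The recursion is a minimum of two terms. At the first column where a row meets a given bound, the first term is too large, so the second term must meet the bound. This says precisely that these first columns form a floorplan within the bound.

## II. Inter-Layer Heat Flow Optimization without Floorplan Merging

This section restates the problem of [1, Section III] and proves both theorems given there.

### II.A. Problem Formulation

The layout is a grid of tiles with $N$ columns. Each tile has a stacked tile power consumption $STPC \geq 0$, contributed by the layers already processed. Each block of the current layer adds a non-negative weighted power to the tiles it covers, and the new totals are denoted $STPC'$. Blocks move along the x-axis within their motion ranges and keep their topology. The objective is to minimize $\max\{STPC'\}$. Exchanging rows and columns gives the y-axis problem.

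As in [1], the left and lower edges of every block lie on grid lines. A block that covers part of a tile therefore covers its lower-left corner region, so non-overlapping blocks never share a tile. We use the following notation.

- $G_H$ is the acyclic constraint graph that encodes the topology. Its vertices are the blocks, a source $s$, and a sink $t$. Every vertex lies on a path from $s$ to $t$.
- $prev(k)$ is the set of vertices with an edge into $k$.
- $D(k)$ consists of $k$ and all vertices with a path to $k$.
- $L(k)$ is the width of block $k$ in tiles, rounded up. At position $i$, the block occupies columns $i-L(k)+1, \ldots, i$. We set $L(s)=L(t)=0$.
- $cost(k,i)$ is the largest $STPC'$ on the tiles covered by block $k$ at position $i$. It is $\infty$ if the block leaves its motion range or the layout. The vertices $s$ and $t$ have cost zero.

*Definition 1:* A *floorplan* of $D(k)$ assigns a position $x_v \in \{1,\ldots,N\}$ to each $v \in D(k)$ such that

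$$x_u \leq x_v - L(v) \quad \text{for all } u \in prev(v). \tag{1}$$

Its cost is $C(x) = \max_{v \in D(k)} cost(v,x_v)$.

*Definition 2:* For an integer $i \leq N$, $f(k,i)$ is the least cost of a floorplan of $D(k)$ with $x_k \leq i$. Here and below, the minimum of an empty set is $\infty$.

The legal placements of the whole layer are given by the floorplans of $D(t)$ with finite cost.

Two conventions implicit in the recursion of [1] are explicit here. First, $k$ counts as a member of $D(k)$. Second, the initial conditions reserve column 1 for the left boundary $s$. To let blocks use that column too, start the positions at 0. This is the same problem with $N+1$ columns, relabeled, so the results below cover it.

### II.B. Correctness of the Recursion

*Theorem 1 ([1, Theorem 1]):* For any graph $G_H$ as above and any costs in $[0,\infty]$, the values $f(k,i)$ with $k \neq s$ and $1 \leq i \leq N$ are given by

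$$f(k,i) = \min\Big\{ f(k,i-1),\ \max\big\{cost(k,i),\ \max_{u \in prev(k)} f(u,i-L(k))\big\} \Big\}, \tag{2}$$

starting from

$$f(s,i) = 0 \quad \text{for } 1 \leq i \leq N, \text{ and} \tag{3}$$

$$f(k,i) = \infty \quad \text{for every vertex } k \text{ and } i \leq 0. \tag{4}$$

*Proof:* Since $G_H$ is acyclic, Eq. (2)–(4) define a unique table, which we call $g$. By these equations, each row $g(v,\cdot)$ is non-negative and non-increasing. We fix $k$ and $i$ and show that $g(k,i)=f(k,i)$.

*1) $g(k,i) \leq f(k,i)$.* Let $x$ be a floorplan of $D(k)$ with $x_k \leq i$. We show, in topological order, that $g(v,x_v) \leq C(x)$ for all $v \in D(k)$. For $v=s$, this follows from Eq. (3). For $v \neq s$, Eq. (1) and the induction hypothesis give

$$g(u,x_v-L(v)) \leq g(u,x_u) \leq C(x) \quad \text{for all } u \in prev(v).$$

Also $cost(v,x_v) \leq C(x)$, so Eq. (2) gives $g(v,x_v) \leq C(x)$. Hence $g(k,i) \leq g(k,x_k) \leq C(x)$ for every such $x$.

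*2) $f(k,i) \leq g(k,i)$.* We may assume that $\lambda = g(k,i)$ is finite. For each vertex $v$, let

$$x_v = \min\{\, j \leq N : g(v,j) \leq \lambda \,\}. \tag{5}$$

Then $x_k \leq i$, and every $x_v \geq 1$ by Eq. (4). If $v \neq s$ and $x_v$ is finite, then $g(v,x_v) \leq \lambda < g(v,x_v-1)$. The minimum in Eq. (2) is therefore attained by its second term, so

$$cost(v,x_v) \leq \lambda \quad \text{and} \quad g(u,x_v-L(v)) \leq \lambda \ \text{ for all } u \in prev(v).$$

By Eq. (5), the last inequality gives $x_u \leq x_v - L(v)$, which is Eq. (1). In particular, finiteness passes backward along edges from $k$ to all of $D(k)$. Thus $x$, restricted to $D(k)$, is a floorplan with $x_k \leq i$ and $C(x) \leq \lambda$. ■

It remains to account for the tiles that the current layer leaves uncovered. This step follows the reasoning of [1], where the entry $f(t,N)$ is printed as $f(t,L)$.

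*Theorem 2 ([1, Theorem 2]):* In the model of Section II-A, the minimum of $\max\{STPC'\}$ over all legal placements of the current layer is

$$\max\{f(t,N),\ \max\{STPC\}\}. \tag{6}$$

*Proof:* If there is no legal placement, both quantities are $\infty$. Otherwise, let $x$ be a floorplan of $D(t)$ with finite cost. The largest $STPC'$ on covered tiles is $C(x)$. Moreover, $STPC' \geq STPC$ on every tile, with equality on uncovered tiles. Hence $\max\{STPC'\} = \max\{C(x), \max\{STPC\}\}$. Minimizing over $x$ gives Eq. (6). ■

## III. Complete Algorithm Flow for One Layer

The merging lemmas are also used in [1] to recover the block locations. Eq. (5) replaces them in this role as well. With $\lambda = f(t,N)$ finite, part 2 of the proof of Theorem 1 yields a floorplan of $D(t)$ of least cost. By the proof of Theorem 2, this floorplan minimizes $\max\{STPC'\}$. Algorithm 1 lists the steps.

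**Algorithm 1** Optimal Redistribution on One Layer along One Axis

```
1: Initialize f by Eq. (3) and (4).
2: for each vertex k ≠ s, in topological order do
3:     Compute f(k,1), ..., f(k,N) by Eq. (2).
4: end for
5: λ ← f(t,N).
6: if λ = ∞ then report that no legal placement exists and stop.
7: Place each block k at the first column i with f(k,i) ≤ λ.
```

Suppose that $G_H$ has $n$ blocks and $m$ edges and that the costs are given. Filling the table takes $O(mN)$ time, which is within the $O(n^2N)$ bound of [1]. Line 7 takes $O(nN)$ time. It reads each row independently and needs no back pointers or stored partial floorplans.

## IV. Example

Consider three blocks $a$, $b$, and $c$ of unit width, with $N=4$ and edges $s \to a$, $a \to b$, $a \to c$, $b \to t$, and $c \to t$. Table I gives their costs and the resulting table. Column 1 is omitted because only $s$ can occupy it.

TABLE I
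COSTS AND TABLE ENTRIES FOR TWO BLOCKS WITH A SHARED PREDECESSOR

| $k$ | $cost(k,2)$ | $cost(k,3)$ | $cost(k,4)$ | $f(k,2)$ | $f(k,3)$ | $f(k,4)$ |
|---|---|---|---|---|---|---|
| $a$ | 3 | 1 | 6 | **3** | 1 | 1 |
| $b$ | 6 | 2 | 5 | ∞ | **3** | 3 |
| $c$ | 6 | 4 | 2 | ∞ | 4 | **2** |
| $t$ | 0 | 0 | 0 | ∞ | 4 | **3** |

An optimal floorplan of $D(b)$ must put $a$ in column 2, whereas an optimal floorplan of $D(c)$ must put it in column 3. This is the conflict that the lemmas of [1] resolve. Eq. (5) does not consult either floorplan. With $\lambda = f(t,4) = 3$, it selects the bold entries, giving $x_a=2$, $x_b=3$, and $x_c=4$, at cost 3.

## V. Conclusion

We gave a direct proof that the recursion of Chen, Zhou, and Dick is exact for moving the grid-aligned blocks of one layer along one axis under a fixed topology. No floorplan costs less than the corresponding table entry, and the first columns at which the rows meet a finite entry form a floorplan that attains it. This removes both merging lemmas from the correctness proof and from the recovery of block locations. As in [1], the guarantee applies to each step separately and does not assert joint optimality over layers or axes.

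## References

[1] Y. Chen, H. Zhou, and R. P. Dick, "Integrated circuit white space redistribution for temperature optimization," in *Proc. Design, Automation and Test in Europe Conf.*, 2011.

[2] F. Sourd, "Optimal scheduling of a sequence of tasks with general completion costs," *European J. of Operational Research*, vol. 165, pp. 82–96, 2005.

[3] R. H. Möhring, A. S. Schulz, F. Stork, and M. Uetz, "On project scheduling with irregular starting time costs," *Operations Research Letters*, vol. 28, no. 4, pp. 149–154, May 2001.

[4] Y.-L. Chen, D. Rinks, and K. Tang, "Critical path in an activity network with time constraints," *European J. of Operational Research*, vol. 100, pp. 122–133, 1997.

[5] Q. F. Stout, "$L_\infty$ isotonic regression for linear, multidimensional, and tree orders," arXiv:1507.02226, July 2015.

[6] P. G. Jeavons and M. C. Cooper, "Tractable constraints on ordered domains," *Artificial Intelligence*, vol. 79, no. 2, pp. 327–339, 1995.
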